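# DIRECTIONAL LOG-DENSITY ESTIMATION AT EVERY SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the order of the minimax Kullback-Leibler risk for densities on the $d$-sphere whose logarithm lies in a Sobolev ball of any order $\nu>0$ and radius at least one. The rate $n^{-2\nu/(2\nu+d)}$, known for $\nu>d/2$, also holds at $\nu=d/2$, where maximum likelihood over spherical harmonics of deterministic degree fails to attain it. For $\nu<d/2$ the minimax risk is infinite. Under an additional $L^q$ bound $B\ge2$ on the density, with $q>1$, the usual rate returns exactly when $q\ge d/(2\nu)$. For smaller $q$ the rate is $n^{-2\nu(q-1)/(dq-2\nu)}$, multiplied by an explicit power of $\log n$ when $q<2-2\nu/d$. For large $n$ the bounds also match in their dependence on the radius and on $B$. One estimator, which uses none of these parameters, attains all the rates in expectation.

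*AMS 2000 subject classifications.* Primary 62G07; Secondary 62C20, 62G20.
*Keywords.* Adaptive estimation, Kullback-Leibler information, minimax rates of convergence, spherical harmonics, unbounded densities.

## 1. INTRODUCTION

Expanding the logarithm of a density in a basis is a classical way to obtain an estimate that is itself a density. The Euclidean theory is due to Crain (1974), Stone (1990) and Barron and Sheu (1991), among others, and Beran (1979) introduced the corresponding models for directional data. Huh, Kim, Koo and Park (2004) consider densities on the sphere $S^{p-1}$, of dimension $d=p-1$, with $\log f$ in a Sobolev ball of order $\nu>d/2$. Their main result is that maximum likelihood over spherical harmonics attains the optimal Kullback-Leibler (KL) rate $n^{-2\nu/(2\nu+d)}$ in probability, when the degree is chosen using $\nu$.

The condition $\nu>d/2$ makes $\log f$ bounded, and boundedness has remained central in later work. Butucea *et al.* (2018) obtain adaptive rates for bounded log-densities. Klopp and Noskov (2026) prove expected KL bounds on compact manifolds for bounded log-density sieves. The entropy method of Yang and Barron (1999), combined with the estimates of Birman and Solomyak (1967), goes further. It can be used when $f$ is bounded in $L^q$ and the Sobolev ball is compact in $L^{2q/(q-1)}$, and it then gives the usual power of $n$. For $\nu<d/2$ this compactness requires $q>d/(2\nu)$. We know of no minimax result at or beyond that boundary.

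This paper treats every $\nu$ and $q$. For a fixed radius $R\ge1$ and a fixed bound $\|f\|_q\le B$, $B\ge2$, the minimax risk has the following order.

| Smoothness | Bound on $f$ | Minimax KL risk |
|---|---|---|
| $\nu\ge d/2$ | none | $n^{-2\nu/(2\nu+d)}$ |
| $\nu<d/2$ | $q\ge d/(2\nu)$ | $n^{-2\nu/(2\nu+d)}$ |
| $\nu<d/2$ | $2-2\nu/d\le q<d/(2\nu)$ | $n^{-2\nu(q-1)/(dq-2\nu)}$ |
| $\nu<d/2$ | $1<q<2-2\nu/d$ | $n^{-2\nu(q-1)/(dq-2\nu)}(\log n)^{(2d-2\nu-dq)/(dq-2\nu)}$ |
| $\nu<d/2$ | none | $\infty$ |

There is no extra factor on either boundary in $q$. We also find the order of the risk in $R$ and $B$, and we show that the maximum likelihood estimator with a deterministic degree is not rate optimal at $\nu=d/2$. We do not determine exact constants, and we make no claim about the cost of computing our estimator.

The method is to cut the graph of the density into horizontal layers and give each layer its own harmonic degree. A frequency cutoff that depends on the height of a function is the idea behind the eigenvalue bound of Cwikel (1977). We estimate by the averaged Bayes predictive density of Barron (1987), and analyze it with a Gaussian comparison measure in the manner of Kakade and Ng (2005).

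The paper is arranged as follows. Section 2 defines the layered family and the estimator. Section 3 states an oracle inequality, the upper and lower bounds, and the result on maximum likelihood. The proofs are in Section 4.

## 2. LAYERED EXPONENTIAL FAMILY MODEL

Let $d=p-1\ge1$. Integrals over $S^d$ and the norms $\|\cdot\|_q$ refer to the invariant probability measure. Let $\{Y_k\}$ be a real orthonormal basis of spherical harmonics. If $Y_k$ has degree $\ell$, it is an eigenfunction of the nonnegative Laplace-Beltrami operator $\Delta$ with eigenvalue $\lambda_\ell=\ell(\ell+d-1)$. The harmonics of degree $\ell$ span a space $\mathcal E_\ell$ of dimension comparable to $(1+\ell)^{d-1}$. By the addition formula (Müller, 1998),
$$\sum_{\deg Y_k=\ell}Y_k(\omega)^2=\dim\mathcal E_\ell,\qquad\omega\in S^d. \tag{2.1}$$

For $\nu>0$ and $g=\sum\hat g_kY_k$, put
$$\gamma=\frac d{2\nu},\qquad\mu_k=(1+\lambda_{\deg Y_k})^\nu,\qquad\|g\|_{(\nu)}^2=\sum_k\mu_k\hat g_k^2 .$$
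The counting function $N(t)=\#\{k:\mu_k\le t\}$ vanishes for $t<1$ and satisfies $N(t)\le Ct^\gamma$.

Let $A=1+\gamma$ and $\varphi(z)=\min(1,e^{Az})$. For every real $z$,
$$e^z=\frac\gamma{1+\gamma}\int_{\mathbb R}e^y\varphi(z-y)\,dy. \tag{2.2}$$
We regard the integrand as the layer at height $e^y$.

Fix the sample size $n$ and a number $s\ge1$. Put $\rho=s^\gamma/n$ and $v_k=n^{-1}\min(1,s/\mu_k)$. For $y\in\mathbb R$ define
$$L_y=\begin{cases}1,&\gamma\le1,\\ \max\{1,(\rho e^{(\gamma-1)y})^{1/\gamma}\},&\gamma>1,\end{cases}\qquad t_y=\frac{se^y}{L_y},\qquad V_y=\sum_{\mu_k\le t_y}v_k .$$
For a real sequence $\beta=(\beta_k)$ let $S_y(\omega;\beta)=\sum_{\mu_k\le t_y}\beta_kY_k(\omega)$. The layered family consists of the densities $f_{\nu,s,\beta}=H(\cdot\,;\beta)/\int H(\cdot\,;\beta)$, where
$$H(\omega;\beta)=\rho+\frac\gamma{1+\gamma}\int_{\mathbb R}\frac{e^{y-A^2V_y/2}}{L_y}\,\varphi\big(S_y(\omega;\beta)-y\big)\,dy. \tag{2.3}$$
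Thus higher layers use more harmonics, and they are damped to compensate for the added variance.

### 2.1. Mixture estimation

Let $\Pi_{\nu,s}$ be the law under which the $\beta_k$ are independent $N(0,s/(n\mu_k))$. It is equivalent to $\bigotimes_kN(0,v_k)$, because only finitely many factors differ. Under the latter law $S_y(\omega;\beta)\sim N(0,V_y)$ by (2.1), so $EH(\omega;\beta)\le\rho+1$ by (2.2). Hence $f_{\nu,s,\beta}$ is well defined for $\Pi_{\nu,s}$-almost every $\beta$.

Define a prior $\Pi$ for $\theta=(\nu,s,\beta)$ as follows. Draw positive integers $i,j,s$ with probability proportional to $(ijs)^{-2}$, put $\nu=i/j$, and draw $\beta$ from $\Pi_{\nu,s}$. Let $m_j(x_1,\dots,x_j)=\int\prod_{l\le j}f_\theta(x_l)\,\Pi(d\theta)$, with $m_0=1$. Given a random sample $X_1,\dots,X_n$ from $f$, our estimator is the density
$$\hat f(\omega)=\frac1{n+1}\sum_{j=0}^n\frac{m_{j+1}(X_1,\dots,X_j,\omega)}{m_j(X_1,\dots,X_j)}. \tag{2.4}$$
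It depends only on $d$ and the data.

### 2.2. Entropy bounds

Write $D(f_1\|f_2)=\int f_1\log(f_1/f_2)$. For any probability measure $Q$ on the parameters,
$$E_fD(f\|\hat f)\le\int D(f\|f_\theta)\,Q(d\theta)+\frac{D(Q\|\Pi)}{n+1}. \tag{2.5}$$
This is Barron's argument. By convexity and the chain rule, the left side is at most $D(f^{\otimes(n+1)}\|m_{n+1})/(n+1)$. By Jensen's inequality, $\log m_{n+1}\ge\int\sum_l\log f_\theta(x_l)\,Q(d\theta)-D(Q\|\Pi)$.

Let $\Psi(a,a')=a\log(a/a')-a+a'\ge0$. We will use two facts:
$$D\Big(f\,\Big\|\,H\big/{\textstyle\int}H\Big)\le\int\Psi(f,H),\qquad\Psi\Big(\int a,\int a'\Big)\le\int\Psi(a,a'). \tag{2.6}$$
The first follows from $\log t\le t-1$. The second is the log-sum inequality, valid on any measure space.

## 3. ASYMPTOTIC RESULTS

We begin with a bound for an individual density. For $u>0$ put
$$\vartheta_\rho(u)=\begin{cases}\rho,&\gamma<1,\\ \rho\log(e+u),&\gamma=1,\\ \min\big\{\rho u^{\gamma-1},\ (\rho u^{\gamma-1})^{1/\gamma},\ \log(e+u/\rho)\big\},&\gamma>1.\end{cases}$$

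**THEOREM 3.1.** *For each $\nu>0$ there is a constant $C=C(d,\nu)$ with the following property. If $n\ge1$, $s\ge1$ and $\rho=s^\gamma/n\le1$, then every density $f$ with $\|\log f\|_{(\nu)}<\infty$ satisfies*
$$E_fD(f\|\hat f)\le C\Big\{\frac{\|\log f\|_{(\nu)}^2}s+\rho+\int f\,\vartheta_\rho(f)+\frac{\log(en)}n\Big\}.$$

For $R\ge1$, $B\ge2$ and $1\le q\le\infty$, define the classes of densities
$$\mathcal F_\nu(R)=\{f:\|\log f\|_{(\nu)}\le R\},\qquad\mathcal F_{\nu,q}(R,B)=\{f\in\mathcal F_\nu(R):\|f\|_q\le B\}.$$
The class of Huh *et al.* (2004) is $\mathcal F_\nu(1+M)$ with $\nu>d/2$. The two classes coincide when $q=1$.

We define a class $\mathcal F$ and a rate $r_n$ in two cases. If $\nu\ge d/2$, that is, $\gamma\le1$, let
$$\mathcal F=\mathcal F_\nu(R),\qquad r_n=(R^{2\gamma}/n)^{1/(1+\gamma)}=R^{2d/(2\nu+d)}n^{-2\nu/(2\nu+d)}.$$
If $\nu<d/2$, take $q>1$, let $q'$ be its conjugate exponent, and let $\mathcal F=\mathcal F_{\nu,q}(R,B)$. Put
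$$b=(\gamma-1)q',\qquad x=R^{2\gamma}B^b/n,\qquad\Lambda=\log(eB)+\log_+(1/x),$$
$$r_n=\begin{cases}x^{1/(1+\gamma)},&q\ge\gamma,\\ x^{1/(1+b)},&2-1/\gamma\le q<\gamma,\\ (x\Lambda^{b+1-2\gamma})^{1/(1+b)},&1<q<2-1/\gamma.\end{cases}$$
These three ranges are, respectively, $b\le\gamma$, $\gamma<b\le2\gamma-1$ and $b>2\gamma-1$.

**THEOREM 3.2.** *There is a constant $C$, depending only on $d$, $\nu$ and $q$, such that*
$$\sup_{f\in\mathcal F}E_fD(f\|\hat f)\le Cr_n$$
*whenever $r_n\le1$, provided that $n\ge n_0(d,R)$ in the case $\nu=d/2$. In that case the supremum is also at most $CR^2/\sqrt n$ for every $n\ge1$.*

In the next theorem the infima are over all density estimators $\tilde f$ based on $X_1,\dots,X_n$.

**THEOREM 3.3.** (i) *For each $\eta\in(0,1)$ there is $c>0$, depending only on $d$, $\nu$, $q$ and $\eta$, such that for all $n\ge1$, $R\ge1$ and $B\ge2$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}P_f\big(D(f\|\tilde f)\ge c\min(1,r_n)\big)\ge1-\eta.$$
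(ii) *If $\nu<d/2$, then for all $n\ge1$, $R\ge1$ and $t<\infty$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_\nu(R)}P_f\big(D(f\|\tilde f)\ge t\big)=1 .$$

Markov's inequality now gives the following, and with it the table in Section 1.

**COROLLARY 3.1.** *Fix $\nu>0$ and $R\ge1$, and if $\nu<d/2$ also fix $q>1$ and $B\ge2$. Then $r_n$ is the optimal rate of convergence over $\mathcal F$, both in expectation and in probability, and $\hat f$ attains it. Moreover,*
$$c\le\liminf_{n\to\infty}\frac1{r_n}\inf_{\tilde f}\sup_{f\in\mathcal F}E_fD(f\|\tilde f)\le\limsup_{n\to\infty}\frac1{r_n}\sup_{f\in\mathcal F}E_fD(f\|\hat f)\le C,$$
*where $c>0$ and $C$ do not depend on $R$ or $B$. For $\nu<d/2$, the minimax risk over $\mathcal F_\nu(R)$ is infinite for every $n$.*

The last result explains why we changed the estimator. Let $f_{\rm ml}$ be the maximum likelihood estimator among densities whose logarithm is a combination of harmonics of degree at most $m_n$. At $\nu=d/2$ the optimal rate is $n^{-1/2}$, and $f_{\rm ml}$ misses it by more than any power of $\log n$.

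**THEOREM 3.4.** *There is $c=c(d)>0$ such that, for every deterministic sequence of degrees $m_n$,*
$$\sup_{f\in\mathcal F_{d/2}(1)}P_f\Big(f_{\rm ml}\text{ does not exist, or }D(f\|f_{\rm ml})\ge n^{-1/2}e^{c\sqrt{\log n}}\Big)\to1 .$$

## 4. PROOFS

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\nu,q$ and may change from line to line. We write $g=\log f$. The first lemma treats a single layer at a single point.

**LEMMA 4.1.** *Let $L\ge1$, $0\le U\le V$, $z,\zeta\in\mathbb R$ and $W\sim N(0,U)$. Put $a=\varphi(z)$ and $a'=L^{-1}e^{-A^2V/2}\varphi(z+\zeta+W)$. Then, with $C$ depending only on $A$,*
$$Ea'\le C\Big(a+\frac{\zeta^2}L\Big),\qquad E\Psi(a,a')\le C\Big\{a\big(U+\min(V,V^2)+L-1\big)+\frac{\zeta^2}L\Big\}.$$

*Proof.* Since $\varphi(z+\zeta+W)\le\varphi(z+\zeta)(1+e^{AW})$, we have $Ea'\le2\varphi(z+\zeta)/L$. If $|\zeta|\le1$ then $\varphi(z+\zeta)\le e^Aa$. Otherwise $\varphi(z+\zeta)\le1\le\zeta^2$. This proves the first bound.

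Let $\xi=\log(a'/a)$, so that $\Psi(a,a')=a(e^\xi-1-\xi)$. As $\log\varphi$ is $A$-Lipschitz,
$$|\xi|\le\log L+A^2V/2+A|\zeta|+A|W|.$$

Suppose that $V\ge1$ or $L\ge2$. Then each of $1$, $L$, $V$ and $E|W|$ is at most $2\{\min(V,V^2)+L-1\}$. The second bound follows from $\Psi(a,a')\le a'+a|\xi|$, the first bound, $|\zeta|\le L+\zeta^2/L$ and $a\le1$.

Suppose instead that $V<1$ and $L<2$. We use $\Psi(a,a')\le\max(a,a')\xi^2/2$. If $|\zeta|>1$, this has expectation at most $E\xi^2\le C\zeta^2$. If $|\zeta|\le1$, then $\max(a,a')\le ae^{A(1+|W|)}$, and $E(e^{A|W|}\xi^2)\le C(L-1+V^2+\zeta^2+U)$. Both bounds are of the required form. $\square$

### 4.1. Proof of Theorem 3.1

First let $\nu=i/j$ be rational and let $s$ be an integer, with no restriction on $\rho$. In (2.5) take $Q$ concentrated on this pair $(\nu,s)$, with independent $\beta_k\sim N(\hat g_k,v_k)$. The formula for the divergence between normal laws gives
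$$D(Q\|\Pi)\le C\log(eijs)+\frac{n\|g\|_{(\nu)}^2}{2s}+\frac12\sum_{\mu_k<s}\log\frac s{\mu_k}. \tag{4.1}$$
The last sum equals $\int_1^sN(t)\,dt/t\le Cs^\gamma=Cn\rho$.

Fix $\omega$. Under $Q$ we have $S_y=g+\zeta_y+W_y$, where $\zeta_y=-\sum_{\mu_k>t_y}\hat g_kY_k$ and $W_y$ is centered normal with variance $U_y=V_y$, by (2.1). Put
$$a_y=\frac\gamma{1+\gamma}e^y\varphi(g-y),\qquad G=\int_{\mathbb R}\frac{e^y}{L_y}\zeta_y^2\,dy .$$
By (2.2), $\int a_y\,dy=f$. Also $\Psi(f,H)\le\rho+\Psi(f,H-\rho)$. Applying (2.6) and Lemma 4.1 to the layers of (2.3), we obtain at each $\omega$
$$E_Q\Psi(f,H)\le\rho+CG+C\int_{\mathbb R}a_y\big(U_y+\min(V_y,V_y^2)+L_y-1\big)\,dy. \tag{4.2}$$
Since $H\ge\rho$, we also have $\Psi(f,H)\le f\log(f/\rho)+H$. The first bound of the lemma therefore gives
$$E_Q\Psi(f,H)\le\rho+CG+Cf\log(e+f/\rho). \tag{4.3}$$

The logarithmic derivative of $y\mapsto t_y$ is piecewise constant, equal to $1$ or $1/\gamma$. Hence $\int_{\{t_y<\mu\}}t_y\,dy\le C\mu$, and Parseval's identity yields
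$$\int G\,d\omega=\frac1s\sum_k\hat g_k^2\int_{\{t_y<\mu_k\}}t_y\,dy\le\frac{C\|g\|_{(\nu)}^2}s. \tag{4.4}$$

It remains to bound the integral in (4.2). Summation by parts and $N(t)\le Ct^\gamma$ give
$$\sum_{\mu_k\le t}v_k\le C\rho\times\begin{cases}1,&\gamma<1,\\ 1+\log_+(t/s),&\gamma=1,\\ (t/s)^{\gamma-1},&\gamma>1.\end{cases}$$
Let $\vartheta^\circ=\vartheta_\rho$ if $\gamma\le1$, and let $\vartheta^\circ(u)=\min\{\rho u^{\gamma-1},(\rho u^{\gamma-1})^{1/\gamma}\}$ if $\gamma>1$. Substituting $t=t_y$ shows that
$$V_y+L_y-1\le C\vartheta^\circ(e^y).$$
For $y=g+w$ we have
$$a_y\le f\min(e^w,e^{-\gamma w}),\qquad\vartheta^\circ(e^y)\le(1+w_+)e^{(\gamma-1)_+w_+}\vartheta^\circ(f).$$
Since $\gamma>(\gamma-1)_+$, the integral in (4.2) is at most $Cf\vartheta^\circ(f)$. When $\gamma>1$, we use the smaller of (4.2) and (4.3) at each point. In all cases
$$E_Q\Psi(f,H)\le\rho+CG+Cf\vartheta_\rho(f).$$
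Together with (2.5), (2.6), (4.1) and (4.4), this proves
$$E_fD(f\|\hat f)\le C\Big\{\frac{\|g\|_{(\nu)}^2}s+\rho+\int f\vartheta_\rho(f)+\frac{\log(eijs)}n\Big\}. \tag{4.5}$$
The constant is bounded when $\nu$ ranges over a compact subset of $(0,d/2)$ or of $(d/2,\infty)$.

Now let $\nu>0$ and $1\le s\le n^{1/\gamma}$ be arbitrary. Apply (4.5) with $s'=\lceil s\rceil$ and a rational $\nu'\le\nu$. Take $\nu'=\nu$ if $\nu$ is rational, which includes $\nu=d/2$. Otherwise take $\nu'=\lfloor j\nu\rfloor/j$ with $j=j_0n$, where the integer $j_0=j_0(d,\nu)$ is large enough that $\nu'$ stays in a compact set as above. With primes denoting the corresponding quantities,
$$\|g\|_{(\nu')}\le\|g\|_{(\nu)},\qquad\gamma\le\gamma'\le\gamma+C/n,\qquad\rho\le\rho'\le C\rho,$$
and the last term of (4.5) is at most $C\log(en)/n$.

We claim that $\vartheta'_{\rho'}\le C\vartheta_\rho$, which finishes the proof. This is clear for $\gamma\le1$, so let $\gamma>1$. For $u\le e^n$ we have $\rho'u^{\gamma'-1}\le C\rho u^{\gamma-1}$, and the claim follows from $1/\gamma'\le1/\gamma$ and $\rho'\ge\rho$. For $u>e^n$ we have $1/\rho\le n\le\log u$. Hence $\vartheta_\rho(u)\ge c\log(e+u/\rho)\ge c\,\vartheta'_{\rho'}(u)$. $\square$

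### 4.2. Proof of Theorem 3.2

**The case $\gamma\ne1$.** Write $r=r_n\le1$ and take $s=R^2/r$, so that $\rho=R^{2\gamma}r^{-\gamma}/n$. In every regime $r^{1+\gamma}\ge R^{2\gamma}/n$. Hence $\rho\le r$ and $\log(en)/n\le Cr$. By Theorem 3.1 it suffices to show that $\int f\vartheta_\rho(f)\le Cr$. For $\gamma<1$ this is immediate.

Let $\gamma>1$, so that $\rho=xB^{-b}r^{-\gamma}$. If $q\ge\gamma$, then $\rho=rB^{-b}$. Interpolation between $L^1$ and $L^q$ gives $\int f^\gamma\le B^b$, and so $\int f\vartheta_\rho(f)\le\rho\int f^\gamma\le r$.

If $q<\gamma$, put $\Lambda_*=1$ when $q\ge2-1/\gamma$ and $\Lambda_*=\Lambda$ otherwise. Let $t=(B^q\Lambda_*/r)^{1/(q-1)}\ge1$. From $(\gamma-1)/(q-1)=b-\gamma+1$ and $r^{1+b}=x\Lambda_*^{b+1-2\gamma}$ we get $\rho t^{\gamma-1}=\Lambda_*^\gamma$. We claim that
$$\vartheta_\rho(u)\le C\Lambda_*(u/t)^{q-1},\qquad u>0. \tag{4.6}$$

If $q\ge2-1/\gamma$, then $\vartheta_\rho(u)\le\min\{(u/t)^{\gamma-1},(u/t)^{1-1/\gamma}\}$. The exponent $q-1$ lies between these two exponents, which gives (4.6).

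If $q<2-1/\gamma$ and $u\le t$, then $\vartheta_\rho(u)\le\Lambda(u/t)^{1-1/\gamma}\le\Lambda(u/t)^{q-1}$. For $u>t$, note that $1/\rho\le t^{\gamma-1}$, and that $\log t\le C\Lambda$ because $r\ge x^{1/(1+b)}$. Thus $\log(e+u/\rho)\le C\{\Lambda+\log(u/t)\}$, and (4.6) follows again.

Integrating (4.6) gives $\int f\vartheta_\rho(f)\le C\Lambda_*B^qt^{1-q}=Cr$.

**The case $\gamma=1$.** The Moser-Trudinger inequality on the sphere (Beckner, 1993) implies
$$\log\int e^u\le\int u+C\|u\|_{(d/2)}^2. \tag{4.7}$$
Since $\int g\le0$, every $f\in\mathcal F$ has $\|f\|_4\le e^{CR^2}$. By Jensen's inequality, $\int f\log(e+f)\le\log(e+\|f\|_2^2)\le CR^2$. Theorem 3.1 with $s=\sqrt n$ now gives the bound $CR^2/\sqrt n$.

To replace $R^2$ by $R$, take $s=\lceil R\sqrt n\rceil$ and change $Q$ so that it has less variance where $f$ is large. Below, $o(1)$ refers to $n\to\infty$ with $R$ fixed, uniformly over $\mathcal F$. For $i\ge0$ put
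$$I_i=\{k:se^i<\mu_k\le se^{i+1}\},\qquad u_i=\min(1,e^i/f),\qquad\Gamma_i=\Big(\int u_iY_jY_k\Big)_{j,k\in I_i}.$$
Let $Q$ be Gaussian with mean $(\hat g_k)$. The coordinates with $\mu_k\le s$ are independent with variance $1/n$, as before. The blocks $I_i$ are independent of these and of one another, with covariances $\sqrt{v_jv_k}\,(\Gamma_i)_{jk}$.

As $0<\Gamma_i\le I$, the change adds at most $-\frac12\sum_i\log\det\Gamma_i$ to (4.1). Apply Jensen's inequality to each eigenvalue of $\Gamma_i$, as in Berezin (1972), and sum the squared eigenfunctions by (2.1). This gives $-\log\det\Gamma_i\le|I_i|\int\log(1/u_i)$. The added cost is therefore at most
$$Cs\int\sum_{i\ge0}e^i\log_+(fe^{-i})\le Cs\int f=Cs. \tag{4.8}$$

Let $K_i(\omega,\omega')=\sum_{k\in I_i}\sqrt{v_k}\,Y_k(\omega)Y_k(\omega')$. By (2.1), $k_i=K_i^2/\sum_{k\in I_i}v_k$ is a symmetric Markov kernel. Denote its operator by $T_i$. Since $\sum_{k\in I_i}v_k\le C\rho$, the variance $U_y$ of $S_y(\omega;\beta)$ under $Q$ satisfies
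$$U_y\le V_y,\qquad U_y\le C\rho\Big(1+\sum_{0\le i\le y-1}T_iu_i(\omega)\Big). \tag{4.9}$$
Here the term $1$ accounts for the coordinates with $\mu_k\le s$ and for the one incomplete block. In particular, (4.2) remains valid for this $Q$.

We next show that
$$\sup_i\|T_iu_i-u_i\|_2=o(1). \tag{4.10}$$
The degrees in $I_i$ form an interval whose length and endpoints are comparable to $\ell_i=(se^i)^{1/d}$. The operator with kernel $K_i$ acts on $\mathcal E_\ell$ as a scalar $\kappa_\ell$. This scalar vanishes outside the interval. Inside it, $\kappa_\ell$ is monotone and comparable to its maximum $\kappa$.

Multiplication by a coordinate $\omega_j$ maps $\mathcal E_\ell$ into $\mathcal E_{\ell-1}\oplus\mathcal E_{\ell+1}$. Summing the squared Hilbert-Schmidt norms of the commutators of $K_i$ with these multiplications, we find
$$\iint K_i^2\,|\omega-\omega'|^2\le C\sum_\ell(\kappa_{\ell+1}-\kappa_\ell)^2(1+\ell)^{d-1}\le C\kappa^2\ell_i^{d-1}.$$
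As $\iint K_i^2\ge c\kappa^2\ell_i^d$, it follows that $\iint k_i|\omega-\omega'|^2\le Cs^{-1/d}$.

Now $u_i$ is a $1$-Lipschitz function of $g$. The part of $g$ of degree at most $m$ has Lipschitz constant at most $C_mR$, and the remainder has $L^2$ norm at most $Rm^{-\nu}$. Hence
$$\|T_iu_i-u_i\|_2^2\le\iint k_i\,|g(\omega)-g(\omega')|^2\le C'_mR^2s^{-1/d}+8R^2m^{-2\nu}.$$
Letting $n\to\infty$ and then $m\to\infty$ proves (4.10).

We have $\int_{i+1}^\infty a_y\,dy\le\min(f,f^2e^{-i})$, and
$$\sum_i\min(f,f^2e^{-i})\,u_i=f\sum_i\min(fe^{-i},e^i/f)\le Cf.$$
By (4.9), (4.10) and the Cauchy-Schwarz inequality,
$$\iint a_yU_y\,dy\,d\omega\le C\rho\Big(1+\|f\|_4^2\sum_ie^{-i}\|T_iu_i-u_i\|_2\Big)\le C\rho\,(1+o(1)).$$
Also $\iint a_yV_y^2\,dy\,d\omega\le C\rho^2\int f\log^2(e+f)=o(\rho)$. Combining these with (2.5), (2.6), (4.1), (4.2), (4.4) and (4.8), we conclude that for $n\ge n_0(d,R)$ the risk is at most $C(R^2/s+\rho)\le CR/\sqrt n$. $\square$

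### 4.3. Proof of Theorem 3.3

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\xi\in S^d$ and $0<h\le1$, put $\psi_{\xi,h}(\omega)=\chi(|\omega-\xi|/h)$. This function vanishes outside the cap $O(\xi,h)=\{\omega:|\omega-\xi|<h\}$, whose measure is comparable to $h^d$. If the caps $O(\xi_i,h)$ are disjoint, then for every $a\ge0$,
$$\Big\|\sum_i\tau_i\psi_{\xi_i,h}\Big\|_{(a)}^2\le C_ah^{d-2a}\sum_i\tau_i^2. \tag{4.11}$$
For an even integer $a$ this holds because $(1+\Delta)^{a/2}$ is a differential operator. The general case follows by Hölder's inequality on the coefficients.

We use two subproblems. In the first, small bumps sit on a plateau. In the second, tall spikes sit at unknown locations. In both, $\sigma$ and $w$ are, up to constants, the area and the probability of the raised region.

**LEMMA 4.2.** *Let $1\le q\le\infty$ and $\eta\in(0,1)$. There is $c_0=c_0(d,\nu,q,\eta)\in(0,1)$ with the following property. Let $0<\sigma\le w\le c_0$ and $T=\log(w/\sigma)$. Assume that $\sigma=w$ or $w\le c_0B\sigma^{1/q'}$. Write $\pi(t)=\inf_{\tilde f}\sup_{f\in\mathcal F_{\nu,q}(R,B)}P_f(D(f\|\tilde f)\ge t)$.*

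(a) *If $0<\delta\le w/4$, $T^2\sigma^{1-1/\gamma}\le c_0$ and $\delta^\gamma(1+n\delta)\sigma^{\gamma-1}\le c_0R^{2\gamma}w^\gamma$, then $\pi(c_0\delta)\ge1-\eta$.*

(b) *If $\gamma>1$, $T\ge1/c_0$ and $T^{2\gamma}(1+nw)\sigma^{\gamma-1}\le c_0R^{2\gamma}$, then $\pi(c_0wT)\ge1-\eta$.*

*Proof.* We first choose a large constant $C_1$ depending on $\eta$, and then take $c_0$ small.

(a) Let $K=\lceil C_1(1+n\delta)\rceil$, $\varepsilon=(\delta/w)^{1/2}\le1/2$ and $h_0=\sigma^{1/d}$. Place $K$ disjoint caps $O(\xi_i,h)$ of radius $h=c(\sigma/K)^{1/d}$ inside a cap $O(\xi,h_0/2)$. For $\tau\in\{0,1\}^K$ put
$$g_\tau=T\psi_{\xi,h_0}+\varepsilon\sum_i\tau_i\psi_{\xi_i,h},\qquad Z_\tau=\int e^{g_\tau},\qquad f_\tau=e^{g_\tau}/Z_\tau .$$
Then $1\le Z_\tau\le1+Cw$. By (4.11) and the hypotheses,
$$\|\log f_\tau\|_{(\nu)}^2\le C\big(T^2\sigma^{1-1/\gamma}+\varepsilon^2K^{1/\gamma}\sigma^{1-1/\gamma}+w^2\big)\le R^2 .$$
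If $\sigma=w$, then $f_\tau\le e^{1/2}\le B$. Otherwise $\|f_\tau\|_q\le1+Cw\sigma^{-1/q'}\le B$. So every $f_\tau$ belongs to the class.

Apply the first inequality in (2.6) with $H=e^{g_{\tau'}}/Z_\tau$. It gives $D(f_\tau\|f_{\tau'})\le Cw\varepsilon^2=C\delta$.

Next, $|\log(Z_\tau/Z_{\tau'})|\le Cw\varepsilon\le\varepsilon/2$. If $\tau_i\ne\tau'_i$, then on $O(\xi_i,h/2)$ both densities exceed $e^T/2$ and their logarithms differ by at least $\varepsilon/2$. The Varshamov-Gilbert bound provides at least $2^{K/8}$ vectors $\tau$ at mutual Hamming distance at least $K/8$. Any two of them satisfy
$$\int\big(\sqrt{f_\tau}-\sqrt{f_{\tau'}}\big)^2\ge ce^TKh^d\varepsilon^2\ge c\delta .$$

By Fano's lemma, every test among these hypotheses has average error probability at least $1-(Cn\delta+\log2)/\log2^{K/8}\ge1-\eta$. (See Tsybakov, 2009, Chapter 2, for both tools.) Since $D$ dominates the squared Hellinger distance, applying this to the minimum distance test proves (a).

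(b) Let $K=\lceil C_1(1+nw)\rceil$ and $h=(\sigma/K)^{1/d}$. Fix $M\ge cK/\sigma\ge K$ disjoint caps $O(\xi_i,h)$. For a $K$-element set $J\subset\{1,\dots,M\}$ put
$$f_J=\frac1Z\exp\Big(T\sum_{i\in J}\psi_{\xi_i,h}\Big)=\frac1Z+\frac1Z\sum_{i\in J}\big(e^{T\psi_{\xi_i,h}}-1\big).$$
By rotation invariance $Z$ does not depend on $J$, and $1\le Z\le1+Cw$. As in (a), $\|f_J\|_q\le B$ and $\|\log f_J\|_{(\nu)}^2\le C(T^2K^{1/\gamma}\sigma^{1-1/\gamma}+w^2)\le R^2$.

Choose $J$ uniformly at random. View $f_J$ as the displayed mixture, and reveal which component produced each observation. Let $J_0\subset J$ be the set of spikes that produced an observation. Since $E|J_0|\le Cnw$, we have $|J_0|\le K/2$ with probability at least $1-\eta/2$.

Given the observations and their labels, $J$ is uniform among the $K$-element sets containing $J_0$. Each index outside $J_0$ thus belongs to $J$ with conditional probability at most $K/M\le C\sigma$. Let $O$ be the union of the caps indexed by $J\setminus J_0$. Any estimator has $E\int_O\tilde f\le C\sigma$. So, with probability at least $1-\eta$,
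$$\int_Of_J\ge cw\qquad\text{and}\qquad\int_O\tilde f\le C\sigma/\eta .$$
On this event, (2.6) gives
$$D(f_J\|\tilde f)=\int\Psi(f_J,\tilde f)\ge\Psi\Big(\int_Of_J,\int_O\tilde f\Big)\ge cw\{T-\log(C/\eta)\}\ge c_0wT .$$
This proves (b). $\square$

We now choose the parameters. Write $r=\min(1,r_n)$. Take $c_1$ small given $c_0$, and then $c_2$ small given $c_1$.

*The case $\gamma\le1$.* Apply (a) with $q=1$, $\sigma=w=c_0$ and $\delta=c_2r$. The hypotheses hold because $T=0$ and $r^\gamma(1+nr)\le2R^{2\gamma}$.

*The case $\gamma>1$, $q\ge2-1/\gamma$.* Let $w=c_1$ if $q\ge\gamma$, and $w=c_1r$ otherwise. Put
$$\sigma=\min\{w,(w/(c_0B))^{q'}\},\qquad\delta=c_2r .$$
Since $\sigma\le c_1$, we have $T^2\sigma^{1-1/\gamma}\le\sigma^{1-1/\gamma}\log^2(1/\sigma)\le c_0$. Also $\sigma^{\gamma-1}\le(w/(c_0B))^b$ and $r^{1+\max(b,\gamma)}\le x$. Therefore
$$\delta^\gamma(1+n\delta)\sigma^{\gamma-1}w^{-\gamma}\le c_0^{-b}c_1^{b-\gamma}c_2^\gamma\,B^{-b}r^{\max(b,\gamma)}(1+nr)\le c_0R^{2\gamma},$$
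and (a) applies.

*The case $\gamma>1$, $1<q<2-1/\gamma$.* Put $w=c_1r/\Lambda$ and $\sigma=(w/(c_0B))^{q'}$. Then
$$T=q'\log(c_0B)+(q'-1)\{\log(1/c_1)+\log(\Lambda/r)\}.$$
The definition of $r$ gives $(1+b)^{-1}\log_+(1/x)\le\log(\Lambda/r)\le2\Lambda$. For small $c_1$ it follows that
$$1/c_0+c\Lambda\le T\le C\Lambda\log(1/c_1).$$
In particular $\sigma\le w$. Using $r^{1+b}\le x\Lambda^{b+1-2\gamma}$, we obtain
$$T^{2\gamma}(1+nw)\sigma^{\gamma-1}\le\sigma^{\gamma-1}\log^{2\gamma}(1/\sigma)+Cc_0^{-b}c_1^{1+b}\log^{2\gamma}(1/c_1)\,R^{2\gamma}\le c_0R^{2\gamma}.$$
So (b) applies, and $wT\ge c\,c_1r$. This completes the proof of (i).

For (ii), apply (b) with $q=1$, so that $1/q'=0$, and with $w=c_0$. Let $\sigma\to0$. Then $T\to\infty$ and $T^{2\gamma}\sigma^{\gamma-1}\to0$. Hence $\pi(t)\ge1-\eta$ for every $t$, and $\eta$ is arbitrary. $\square$

### 4.4. Proof of Theorem 3.4

Let $\nu=d/2$. We first show that for all large $m$ there is $f\in\mathcal F_\nu(1)$ such that
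$$D(f\|f')\ge cm^{-d}e^{c_1\sqrt{\log m}} \tag{4.12}$$
for every density $f'$ whose logarithm has degree at most $m$. Here $c_1=c_1(d)>0$.

Let $\xi=(1,0,\dots,0)$ and $J=\lfloor\frac14\log_2m\rfloor$, and let $\varepsilon=\varepsilon(d)$ be small. Put $P=\varepsilon J^{-1/2}\sum_{j=1}^J\psi_{\xi,2^{-j}}$. For $i\le j$, (4.11) bounds the Sobolev inner product of the $i$th and $j$th bumps by
$$\|\psi_{\xi,2^{-i}}\|_{(2\nu)}\|\psi_{\xi,2^{-j}}\|_2\le C2^{-(j-i)d/2}.$$
Hence $\|P\|_{(\nu)}\le C\varepsilon$. Moreover $P\ge0$, and $P=T:=\varepsilon\sqrt J$ on the cap $O=O(\xi,m^{-1/4}/2)$.

Consider the polynomial
$$\Phi(\omega)=\Big(\frac{1+\omega_1}2\Big)^m\,\mathrm{Re}\,(\omega_1+\sqrt{-1}\,\omega_2)^{3m}.$$
Its second factor is a harmonic of degree $3m$, so $\Phi$ is orthogonal to all polynomials of degree at most $m$. It satisfies $|\Phi(\omega)|\le e^{-m|\omega-\xi|^2/4}$. Since $\Phi(\xi)=1$ and $\Phi$ has degree at most $4m$, (2.1) gives $\|\Phi\|_2^2\ge cm^{-d}$.

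Let $v=\pm\varepsilon m^{-d/2}\Phi/\|\Phi\|_2$, with the sign chosen so that $\int vP\ge0$. Then $\|v\|_{(\nu)}\le C\varepsilon$ and $|v|\le C\varepsilon|\Phi|\le|\Phi|$. Put $f=e^{P+v}/Z$, where $Z=\int e^{P+v}$. Jensen's inequality and (4.7) give $0\le\log Z\le C\varepsilon$. For small $\varepsilon$, therefore, $f\in\mathcal F_\nu(1)$ and $f\ge e^P/2$.

Write $u=\log(f/f')$ and $D=D(f\|f')$. Then
$$D=\int f(e^{-u}-1+u)\ge c\int e^P\min(u^2,|u|).$$
By orthogonality, $\int vu\ge\|v\|_2^2=\varepsilon^2m^{-d}$. On $O$ we use $|vu|\le v^2/2+\min(u^2,|u|)$. Off $O$ we use $|v|\le e^{-\sqrt m/16}$ and $\int|u|\le1+CD$. This gives
$$\varepsilon^2m^{-d}/2\le Ce^{-T}D+e^{-\sqrt m/16}(1+CD),$$
and (4.12) follows for large $m$.

Now put $c_2=c_1/(2\sqrt{2d})$ and $m=\lceil(n^{1/2}e^{c_2\sqrt{\log n}})^{1/d}\rceil$. If $m_n\le m$, then (4.12) gives $D(f\|f_{\rm ml})\ge cn^{-1/2}e^{c_2\sqrt{\log n}}$ whenever $f_{\rm ml}$ exists.

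If $m_n>m$, take $f=1$ instead. Let $K$ be the projection kernel onto degrees $1,\dots,m$, and let $N$ be its rank, which is comparable to $m^d$. Put $u=n^{-1}\sum_jK(X_j,\cdot)$. Since $K(\omega,\omega)=N$, the variable $n\|u\|_2^2$ has mean $N$ and variance at most $2N$.

As $u^2$ has degree at most $2m$, (2.1) gives $\|u\|_\infty^4\le CN\int u^4$. Using $|K|\le N$, we get
$$E\|u\|_\infty^4\le CN(N^2/n^2+N^3/n^3)\to0 .$$
So, with probability tending to one, $\|u\|_2^2\ge N/(2n)$ and $\|u\|_\infty\le1$.

On this event let $z=\|\sqrt{f_{\rm ml}}-1\|_2$, if $f_{\rm ml}$ exists. The likelihood equations and the identity $f_{\rm ml}-1=2(\sqrt{f_{\rm ml}}-1)+(\sqrt{f_{\rm ml}}-1)^2$ yield
$$\|u\|_2^2=\int u\,(f_{\rm ml}-1)\le2\|u\|_2\,z+z^2 .$$
Thus $z\ge(\sqrt2-1)\|u\|_2$, and
$$D(1\|f_{\rm ml})\ge z^2\ge cN/n\ge cn^{-1/2}e^{c_2\sqrt{\log n}}.$$
In both cases the theorem holds with the constant $c_2/2$ in the exponent. $\square$
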